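# The Price of Unknown Task Difficulty in Fair Multiple-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In multiple-model federated learning (MMFL), $S$ tasks compete for $N$ client updates. A fair server should favor the harder tasks, but it does not know which tasks these are. We determine what this ignorance costs. Our tasks are smooth and strongly convex, with bounded condition number, bounded minimizers, sub-Gaussian gradient noise and arbitrary dimension. The difficulty of a task is the unknown decay of its approximation error along a known sequence of nested models. We measure fairness by the $\ell_\alpha$ norm of the tasks' expected excess losses. For $N\ge S^2$, the optimal competitive ratio against a server that knows the difficulties is $\Theta(S^{(1-1/\alpha)/2})$ for each fixed $\alpha>1$, and hence $\Theta(\sqrt S)$ for max-min fairness. For the average loss, $\alpha=1$, it is $\Theta(\sqrt{\log\log S})$. Our optimal algorithm allocates clients according to the agreement between their gradients. A single run can be within $O(\sqrt{\log\log S})$ of the optimal ratio for every $\alpha$ at once. In contrast, an idealized server that sees only noise-free loss curves has ratio $\Omega(S)$ for $N\ge S^3$, which is no better than equal shares.

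## I. Introduction

The devices that take part in federated learning (FL) often hold data for several models. In multiple-model federated learning, a server trains these models concurrently and decides which model each active client works on [1]–[3]. Equal shares are wasteful when some tasks need far more training than others.

Siew et al. [1] introduced fairness across tasks into this setting. Their algorithm FedFairMMFL assigns a client to a task with probability proportional to a power of that task's current loss. They bound the convergence of each task, and their experiments show gains for the worst task. They do not compare the resulting allocation with the best possible one. We ask: **how close can any server come to the fair allocation it would choose if it knew how difficult each task is?**

### A. Research Challenges in Learning Task Difficulty

The first challenge is that **a high loss need not be a reducible loss**. A task whose loss has stopped falling may have noisy labels, in which case further clients are wasted on it. It may instead be waiting for enough data to support a larger model, in which case it deserves most of the clients. The two loss curves can be identical until long after the server has had to decide.

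The second challenge is that **the reducible loss cannot be certified**. Adaptive allocation methods usually maintain an upper confidence bound on each task's error. When the required model size is unknown, such bounds cannot in general be as small as the error itself [10].

Finally, **finding the hard tasks uses the same clients as training them**. A hard task may be hidden among many easy ones, so the server must inspect all of them. It helps that detection is cheaper than learning. Recovering a loss $\Delta$ spread over $d$ parameters takes about $d/\Delta$ updates, while detecting it takes about $\sqrt d/\Delta$ [11]. The server, however, knows neither $d$ nor $\Delta$, and every false alarm diverts clients from other tasks.

### B. Our Contributions

All results concern the model of Section III: smooth, strongly convex tasks with bounded minimizers, sub-Gaussian gradient noise and nested model sizes. Constants depend only on the condition number. For $S\ge2$ and $\alpha\in[1,\infty]$, define

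$$u=1-\frac1\alpha,\qquad \ell_\alpha=\ln\Big(e+\min\Big\{\ln S,\frac1u\Big\}\Big),\qquad \Pi_\alpha=\sqrt{\ell_\alpha S^{u}}. \tag{1}$$

- We propose **AgreeMMFL**, which allocates clients using inner products of independent client gradients. With $N$ updates it matches, up to a constant factor in loss, an informed server with $N/\Pi_\alpha$ updates (Theorem 3 and Corollary 4). No parametric form is assumed for the learning curves.
- We prove a **matching lower bound for all algorithms**. For $N\ge S^2$ and unrestricted dimension, the optimal competitive ratio is $\Theta(\Pi_\alpha)$, uniformly in $\alpha$ (Theorem 6 and Corollary 7). This is $\Theta(\sqrt{\log\log S})$ for the average loss, $\Theta(S^{1/3})$ for the value $\alpha=3$ used in [1], and $\Theta(\sqrt S)$ for max-min fairness.
- We show that **$\alpha$ need not be tuned**, at the cost of a factor $O(\sqrt{\log\log S})$. We also give a condition on the instance under which the ratio is constant (Corollary 4).
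- We show that **loss curves are not enough**. In an idealized model where the server sees these curves exactly, and nothing else, every allocation rule has ratio $\Omega(S)$ for $N\ge S^3$ (Theorem 8).

Section II reviews earlier work, and Section VI discusses what remains open.

## II. Related Work

Work on **multiple-model FL** studies convergence and training time under particular allocation rules [1]–[3]. Gatsis [4] schedules tasks greedily by the estimated gain of one gradient step. Sampling the group with the highest loss has been analyzed for a single shared model [5], and Agarwal and Zhang [6] argue for comparing excess losses rather than raw losses. We adopt the latter view.

The closest line of work is **active allocation across estimation problems**. For means with unknown variances, adaptive sampling asymptotically matches the informed allocation, both for the worst error [7] and for $\ell_\alpha$ norms of the errors [8]. Locatelli, Carpentier and Valko [9] treat several matrix completion problems of unknown ranks, relying on adaptive confidence sets for that problem. In these settings the error of each task can be bounded sharply from its data. In ours it cannot [10], and the informed allocation is provably out of reach. To our knowledge, the optimal dependence on the number of tasks was not previously known in such a setting for any $\alpha$. The limits of adaptation in [19], [20] concern a different question, the pooling of data from related tasks.

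Our tools come from **nonparametric testing and estimation**. The $\sqrt d$ detection rate and the random-sign prior are due to Ingster [11]. Spokoiny [12] found the $\sqrt{\log\log}$ cost of testing at an unknown scale, and our lower bound uses his mixture over scales. Kong and Valiant [13] showed that the achievable accuracy of a linear model can be estimated from too few samples to learn it. Our training routine combines block thresholding [14] with growing batches [15]. Retesting the suspects to avoid a union bound is familiar from sequential sparse recovery [16]. Comparing with an informed scheduler that has fewer resources follows [17]. Our contribution is the allocation problem, the algorithm that combines these tools for it, and the matching bounds.

## III. Fair Allocation under Unknown Task Difficulty

**MMFL framework:** Task $s\in\{1,\dots,S\}$ has a global loss $f_s:\mathbb R^p\to\mathbb R$, a weighted average of the clients' local losses. Its minimizer is $w_s^*$ and its unknown minimum is $f_s^*$. In one *update*, the server chooses a task $s$ and a point $w$, and a randomly sampled client returns a stochastic gradient of $f_s$ at $w$. The server makes at most $N$ updates, adaptively, and outputs models $w_1,\dots,w_S$.

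**Assumption 1:** *Each $f_s$ is $1$-smooth and $(1/\kappa)$-strongly convex for a known $\kappa\ge1$, and $\|w_s^*\|\le1$.*

**Assumption 2:** *An update returns $\nabla f_s(w)+\xi$. Given $(s,w)$, the noise $\xi$ is independent of the past, and $\mathbb E\,e^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$.*

The noise includes both client heterogeneity and minibatch sampling. We bound it in each direction, whereas [1] bounds its total variance. The total variance can therefore grow with the number of parameters being trained. None of our upper bounds depends on $p$. Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and may change from line to line.

**Task difficulty:** The model of size $d$ uses the first $d$ coordinates. Let $P_d$ be the projection onto them, which is the identity for $d\ge p$. The *profile* and the *learning curve* of task $s$ are

$$a_s(d)=\|w_s^*-P_dw_s^*\|^2,\qquad R_s(n)=\min_{d\ge1}\Big\{a_s(d)+\frac dn\Big\},\quad n>0. \tag{2}$$

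By Assumption 1, $a_s(d)$ is within a constant factor of the excess loss of the best model of size $d$. Thus $R_s$ is the usual trade-off between approximation and estimation error. The server knows nothing about the profiles.

**Fairness over tasks:** We measure a server by $\mathcal L_\alpha$ and compare it with the best informed allocation of $M$ updates:

$$\mathcal L_\alpha=\big\|\big(\mathbb E f_s(w_s)-f_s^*\big)_{s}\big\|_\alpha,\qquad \mathrm{OPT}_\alpha(M)=\min_{n_s>0,\ \sum_s n_s\le M}\big\|\big(R_s(n_s)\big)_s\big\|_\alpha .$$

This is the $\alpha$-fair objective of [1], applied to the part of each loss that training can remove. Lemma 5 shows that $\mathrm{OPT}_\alpha(N)$ is, up to constants, the minimax loss of a server that knows the profiles. The *competitive ratio* of a server is the supremum of $\mathcal L_\alpha/\mathrm{OPT}_\alpha(N)$ over all instances in all dimensions.

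Each $R_s$ is nonincreasing, with $R_s(n)\ge1/n$ and $R_s(n/t)\le tR_s(n)$ for $t\ge1$. Since $\|x\|_\alpha\ge S^{-u}\|x\|_1$ and $\sum_s 1/n_s\ge S^2/M$, we obtain

$$\mathrm{OPT}_\alpha(M/t)\le t\,\mathrm{OPT}_\alpha(M)\quad(t\ge1),\qquad \mathrm{OPT}_\alpha(M)\ge S^{2-u}/M. \tag{3}$$

**Training one task:** For $j\ge0$, block $j$ consists of the coordinates in $(2^{j-1},2^j]$. Given a batch size $b$, the shrinkage map $H_b$ subtracts from block $j$ its projection onto the ball of radius $r_j=3\sqrt{2^j/b}$.

The routine $\mathrm{Train}(T)$ sets $\gamma=1+1/\kappa$ and $b_i=\lfloor\gamma^{-i}T/(1+\kappa)\rfloor$, so that $\sum_{i\ge0}b_i\le T$. It starts at $w=0$ and visits the indices $i$ with $b_i\ge1$ in decreasing order. For each, it averages $b_i$ updates at $w$ into $\hat g$ and sets $w\leftarrow H_{b_i}(w-\hat g)$. Finally, it chooses $\hat d\ge1$ to minimize $\|w-P_dw\|^2+d/T$, and returns $(P_{\hat d}w,\hat d)$.

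**Probing one task:** A *probe of size $T$* first runs $\mathrm{Train}(T)$ with fresh updates, obtaining $(w,\hat d)$. It then collects two independent averages $\bar g,\bar g'$ of $T$ updates each at $w$. For every power of two $D<2p$, including $D=1$, it computes

$$\hat Q_D=\big\langle P_{\max(D,\hat d)}\,\bar g,\ P_{\max(D,\hat d)}\,\bar g'\big\rangle+\hat d/T. \tag{4}$$

The inner product is large when the two groups of clients agree on how to improve a model of size $D$. A probe costs at most $3T$ updates.

**Priorities:** A *goal* is a pair $(\alpha,M)$, and asks the server to compete with $\mathrm{OPT}_\alpha(M)$. For a goal and a level $\varepsilon\ge0$, define the threshold

$$h(\varepsilon,T,D)=\varepsilon\Big(\frac TM\Big)^{1/\alpha}+\varepsilon^{\frac{\alpha}{1+\alpha}}\Big(\frac DM\Big)^{\frac1{1+\alpha}}+\frac DM , \tag{5}$$

which equals $2\varepsilon+D/M$ when $\alpha=\infty$. A probe *rings at $\varepsilon$* if $\hat Q_D>h(\varepsilon,T,D)$ for some $D$. Its *priority* is the smallest $\varepsilon$ at which it does not ring. Since $h$ is continuous and increasing in $\varepsilon$, a probe rings at $\varepsilon$ exactly when its priority exceeds $\varepsilon$.

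The first term of (5) raises the bar for a task that has already received many clients. The other two terms discount improvements that need too large a model to be worthwhile within $M$ updates.

> **Algorithm 1: AgreeMMFL**
>
> **Input:** a budget $N$ and goals $(\alpha_i,M_i)$, $i=1,\dots,I$, with $\sum_iM_i\le N$.
>
> 1. If $N<42S$, output zero for every task. Otherwise set $n_0=\lfloor N/(42S)\rfloor$ and replace each $M_i$ by $M_i/84$, so that $\sum_iM_i\le Sn_0$.
> 2. For each goal $i$, set $T_s^i=n_0$ for all $s$ and repeat the following steps. A probe of a given task and size is run only once and is shared by all goals.
>    - Choose the task $s$ whose probe of size $T_s^i$ has the highest priority for goal $i$.
>    - If doubling $T_s^i$ would make $\sum_{s'}(T_{s'}^i-n_0)$ exceed $W_i=4M_i+Sn_0/I$, go to the next goal. Otherwise double $T_s^i$.
> 3. For each task, set $T_s=\max_iT_s^i$ and output the model of a fresh run of $\mathrm{Train}(T_s)$.

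**Overheads:** We have $\sum_sT_s\le Sn_0+\sum_iW_i\le6Sn_0$. The probes of task $s$ cost at most $6T_s$ updates and its final training costs at most $T_s$. The total is at most $42Sn_0\le N$.

There are $O(S)$ probes in all, and the updates within a batch can be computed in parallel. With $m$ active clients per round, each serving one task, the algorithm takes $N/m+O(\kappa S\log N)$ rounds.

## IV. Fairness Guarantees

### A. Guarantees for a Single Task

We drop the task index in this subsection. Let $\xi$ be the noise in an average of $b$ updates at one point, restricted to $d$ coordinates. We use the Gaussian comparison of [18]. With $\zeta\sim\mathcal N(0,I_d)$ independent of $\xi$ and $0\le t<b/2$,

$$\mathbb E\,e^{t\|\xi\|^2}=\mathbb E\,e^{\sqrt{2t}\langle\zeta,\xi\rangle}\le\mathbb E\,e^{t\|\zeta\|^2/b}=(1-2t/b)^{-d/2}. \tag{6}$$

We first show that training follows the learning curve without knowing it.

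**Lemma 1 (Training).** *Under Assumptions 1–2, let $(w,\hat d)=\mathrm{Train}(T)$ and $Y=\|w-w^*\|^2+\hat d/T$. There is a random variable $Z\ge0$ with $\mathbb E\,e^{Z/16}\le2$ such that*
$$R(T)\le Y\le C\big(R(T)+Z/T\big).$$
*In particular, $\mathbb Ef(w)-f^*\le CR(T)$.*

*Proof.* The lower bound holds because $w$ has size $\hat d$, so $\|w-w^*\|^2\ge a(\hat d)$.

For the upper bound, consider one step with batch size $b$ and noise $\xi$, and let the subscript $j$ denote block $j$. Both $H_b$ and $y\mapsto y-H_b(y)$ are nonexpansive on each block.

Suppose first that $\|\xi_j\|\le r_j$. Then block $j$ of $H_b(w^*-\xi)-w^*$ has norm at most $2r_j$. It also has norm at most $\|w_j^*\|$, as we see by comparing $y-H_b(y)$ at $w^*-\xi$ and at $-\xi$. For general $\xi_j$, moving it to the ball of radius $r_j$ changes the result by at most $(\|\xi_j\|-r_j)_+$.

For every $d$, the blocks that meet the first $d$ coordinates have $\sum_j2^j\le4d$. Hence $\sum_j\min\{\|w_j^*\|^2,4r_j^2\}\le144R(b)$, and

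$$\|H_b(w^*-\xi)-w^*\|\le12\sqrt{R(b)}+\sqrt{V/b},\qquad V=b\sum_j(\|\xi_j\|-r_j)_+^2. \tag{7}$$

If $V>z\ge0$ and $j$ is the last block with $\|\xi_j\|>r_j$, then $b\|P_{2^j}\xi\|^2>\max\{z,9\cdot2^j\}$. By (6) with $t=b/4$,
$$\mathbb P(V>z)\le\sum_{j\ge0}2^{2^j/2}e^{-(z+9\cdot2^j)/8}\le e^{-z/8}.$$
Thus $\mathbb E\,e^{V/16}\le2$.

By Assumption 1, the map $w\mapsto w-\nabla f(w)$ fixes $w^*$ and has Lipschitz constant $1-1/\kappa\le1/\gamma$. Each step therefore multiplies the distance to $w^*$ by at most $1/\gamma$ and adds at most the quantity in (7). If there are $q$ steps, then $\gamma^{-q}\le\min\{1,(1+\kappa)/T\}$, and every batch satisfies $b_i\ge c\gamma^{-i}T$. The last iterate $\tilde w$ thus satisfies

$$\|\tilde w-w^*\|\le\gamma^{-q}+\sum_{i<q}\gamma^{-i}\Big(12\sqrt{R(b_i)}+\sqrt{V_i/b_i}\Big)\le C\sqrt{R(T)}+\frac C{\sqrt T}\sum_{i<q}\gamma^{-i/2}\sqrt{V_i}.$$

Let $Z$ be the average of the $V_i$ with weights proportional to $\gamma^{-i/2}$, or zero if $q=0$. Jensen's inequality gives $\mathbb E\,e^{Z/16}\le2$ and $\|\tilde w-w^*\|^2\le C(R(T)+Z/T)$.

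Finally, the choice of $\hat d$ gives $\|\tilde w-w\|^2+\hat d/T\le2\|\tilde w-w^*\|^2+2R(T)$, which proves the bound on $Y$. The last claim follows from $f(w)-f^*\le Y/2$ and $R(T)\ge1/T$. ∎

Next we show that a probe measures the error, apart from the part that lies beyond size $D$. Define
$$Q_D=\|P_{\max(D,\hat d)}\nabla f(w)\|^2+\hat d/T,\qquad \Phi(t)=\min\{T^2t^2/D,\ Tt\}.$$

**Lemma 2 (Probing).** *Under Assumptions 1–2, a probe of size $T$ satisfies $Q_D\le Y\le2\kappa^2(Q_D+a(D))$. Conditionally on $(w,\hat d)$, for every $t\ge Q_D/2$,*
$$\mathbb P\big(|\hat Q_D-Q_D|\ge t\big)\le4e^{-\Phi(t)/32}.$$

*Proof.* Write $P=P_{\max(D,\hat d)}$, $v=P\nabla f(w)$ and $y=w-w^*$. Smoothness gives $\|\nabla f(w)\|\le\|y\|$, so $Q_D\le Y$. Since $Pw=w$, we have $\|y-Py\|^2\le a(D)$. Strong convexity then gives
$$\|y\|^2/\kappa\le\langle\nabla f(w),y\rangle\le\|v\|\,\|y\|+\|y\|\sqrt{a(D)},$$
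which proves the upper bound on $Y$.

Let $\xi,\xi'$ be the projected noises of the two averages. Then
$$\hat Q_D-Q_D=\langle v,\xi+\xi'\rangle+\langle\xi,\xi'\rangle.$$
The condition $t\ge Q_D/2$ gives $\|v\|^2\le2t$ and $\hat d\le2Tt$. The first term is sub-Gaussian with variance proxy $2\|v\|^2/T$, so its absolute value reaches $t/2$ with probability at most $2e^{-Tt/32}$.

For the second term, let $D'=\max(D,\hat d)$. For $|z|\le T/2$, (6) gives
$$\mathbb E\,e^{z\langle\xi,\xi'\rangle}\le\mathbb E\,e^{z^2\|\xi\|^2/(2T)}\le(1-z^2/T^2)^{-D'/2}\le e^{D'z^2/T^2}.$$
By Chernoff's bound, its absolute value reaches $t/2$ with probability at most
$$2\exp\big(-\min\{T^2t^2/(16D'),\,Tt/8\}\big)\le2e^{-\Phi(t)/32}.\qquad∎$$

### B. Guarantees across Tasks

**Theorem 3 (Fair Allocation).** *Under Assumptions 1–2, AgreeMMFL uses at most $N$ updates. For each of its $I$ goals $(\alpha,M)$,*

$$\mathcal L_\alpha\le C\Big(\mathrm{OPT}_\alpha(M)+(\ell_\alpha+\ln I)\,\frac{S^2M}{N^2}\Big). \tag{8}$$

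*Proof.* If $N<42S$, then $\mathcal L_\alpha\le S^{1/\alpha}/2$, and (8) follows from (3). Otherwise $n_0\ge N/(84S)$. By (3), it suffices to prove (8) for the rescaled value of $M$, which satisfies $M\le Sn_0$.

Let $(n_s^*)$ attain $\mathrm{OPT}_\alpha(M)$, and put $R_s^*=R_s(n_s^*)$. The final training uses fresh updates, so by Lemma 1 it suffices to bound $\|(\mathbb ER_s(T_s))_s\|_\alpha$. If $n_0>M$, then $T_s\ge n_s^*$ for all $s$, and we are done. We therefore assume $1/S\le n_0/M\le1$.

Set
$$\Lambda=\ell_\alpha+\ln I,\qquad\varepsilon^*=\max\{\mathrm{OPT}_\alpha(M),\ \Lambda M/n_0^2\}.$$
For the analysis, generate independent probes of all sizes $n_0,2n_0,4n_0,\dots$ for every task in advance. Let $T_s(\varepsilon)$ be the first size at which the probe of task $s$ does not ring at $\varepsilon$. In Steps 1–3 we fix $\varepsilon=\lambda\varepsilon^*$, where $\lambda\ge\lambda_0$ and $\lambda_0\ge1$ is a large constant.

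*Step 1: The thresholds exceed the noise.* Let $T\ge n_0$, $x=D/(M\varepsilon)$ and $\tau=\varepsilon(T/M)^{1/\alpha}$. Then $h=\tau+\varepsilon x^{1/(1+\alpha)}+\varepsilon x$. Define
$$\phi(x)=\max\{x^{-1/2}/S,\ x^{-u/4},\ x^{1/2}\}\ge1.$$
We have $\tau\ge\varepsilon n_0/M\ge\varepsilon/S$, $\ \varepsilon n_0^2/M\ge\lambda\Lambda$, and $\frac12-\frac1{1+\alpha}\ge\frac u4$. These give
$$Th\ge T\tau\ge\frac T{n_0}\lambda\Lambda,\qquad Th\ge\frac{Th}{\sqrt D}\ge\frac T{n_0}\sqrt{\lambda\Lambda}\,\phi(x).$$
Consequently,

$$\Phi(h)\ge\frac T{n_0}\max\{\lambda\Lambda,\ \phi(x)\}. \tag{9}$$

We also need the bound

$$\sum_De^{-\phi(x)/256}\le C\big(1+\min\{\ln S,1/u\}\big)\le Ce^{\ell_\alpha}. \tag{10}$$

The values of $x$ form a geometric sequence with ratio two. Those above one contribute $O(1)$, because $\phi(x)\ge\sqrt x$. Index the others by $j=0,1,\dots$ in decreasing order, so that $x\le2^{-j}$. The inequality $\phi(x)\ge2^{ju/4}$ bounds their contribution by $C/u$, and $\phi(x)\ge2^{j/2}/S$ bounds it by $C+2\log_2S$. This proves (10).

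*Step 2: False alarms are affordable.* Let $t_s=n_s^*+M(R_s^*/\varepsilon^*)^\alpha$, omitting the second term if $\alpha=\infty$. Then $\sum_st_s\le2M$. For $T\ge t_s$, we have $R_s(T)\le R_s^*\le\tau/\lambda$. Lemma 1 and $T\tau\ge\lambda\Lambda$ give
$$\mathbb P(Y>\tau/2)\le2e^{-c\lambda\Lambda}.$$
If $Y\le\tau/2$, then $Q_D\le h/2$ for all $D$, so the probe rings only if $\hat Q_D-Q_D\ge h/2$ for some $D$. We have $\Phi(h/2)\ge\Phi(h)/4$. By Lemma 2, (9) and (10), a probe of size $T\ge t_s$ rings with probability at most
$$\delta=Ce^{\ell_\alpha-c\lambda\Lambda}.$$
For $\lambda_0$ large enough, $\delta\le1/4$ and $I\delta\le Ce^{-c\lambda}$.

Let $\bar t_s$ be the first probe size that is at least $t_s$. Then $\sum_s(\bar t_s-n_0)\le4M$ and $\sum_s\bar t_s\le5Sn_0$. Since the probes are independent,
$$\mathbb E\,(T_s(\varepsilon)-\bar t_s)_+\le\bar t_s\sum_{j\ge1}(2\delta)^j\le4\delta\,\bar t_s.$$
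Call $\varepsilon$ *affordable* if $\sum_s(T_s(\varepsilon)-n_0)\le4M+Sn_0/I$. By Markov's inequality,

$$\mathbb P(\varepsilon\text{ is not affordable})\le20I\delta\le Ce^{-c\lambda}. \tag{11}$$

*Step 3: A hard task rarely stops early.* Let $g=R_s^*+\varepsilon(n_s^*/M)^{1/\alpha}$. We claim that

$$\mathbb E\,R_s(T_s(\varepsilon))^2\le Cg^2. \tag{12}$$

Take a minimizing size in the definition of $R_s(n_s^*)$, and round it up to a power of two $D$. Then $a_s(D)\le R_s^*$ and $D\le2n_s^*R_s^*$. The middle term of (5) is therefore at most a weighted geometric mean of $2R_s^*$ and $\varepsilon(n_s^*/M)^{1/\alpha}$. Hence $h(\varepsilon,T,D)\le4g$ whenever $T\le n_s^*$.

Consider a size $T=2^in_0$ at which $R_s(T)=\rho g$ with $\rho\ge32\kappa^2$. Such a size satisfies $T<n_s^*$. By Lemmas 1 and 2,
$$Q_D\ge\frac{\rho g}{2\kappa^2}-g\ge\frac{\rho g}{4\kappa^2}\ge\frac{\rho}{16\kappa^2}\,h\ge2h.$$
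If this probe does not ring, then $|\hat Q_D-Q_D|\ge Q_D/2$. We have $\Phi(t)\ge(t/h)\Phi(h)$ for $t\ge h$, so Lemma 2 and (9) bound the probability of this event by $4e^{-c\rho2^i}$. Thus
$$\mathbb E\,R_s(T_s(\varepsilon))^2\le(32\kappa^2g)^2+4g^2\sum_{i\ge0}\sup_{\rho>0}\rho^2e^{-c\rho2^i}\le Cg^2.$$

*Step 4: The server need not know the level.* If $\varepsilon$ is affordable, the loop for this goal reaches size $T_s(\varepsilon)$ on every task. Indeed, a task below this size has priority greater than $\varepsilon$, and a task at this size has priority at most $\varepsilon$. Until all tasks arrive, the loop therefore doubles only tasks that have not arrived. Affordability ensures that these doublings are allowed.

Let $\varepsilon_k=2^k\lambda_0\varepsilon^*$, and let $\hat k$ be the first $k\ge0$ for which $\varepsilon_k$ is affordable. By (11), $\mathbb P(\hat k\ge k)\le Ce^{-c2^k}$. Since $T_s\ge T_s(\varepsilon_{\hat k})$, the Cauchy–Schwarz inequality and (12) give

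$$\mathbb ER_s(T_s)\le\sum_{k\ge0}\sqrt{\mathbb ER_s(T_s(\varepsilon_k))^2\;\mathbb P(\hat k\ge k)}\le C\Big(R_s^*+\varepsilon^*(n_s^*/M)^{1/\alpha}\Big).$$

The vector $((n_s^*/M)^{1/\alpha})_s$ has $\ell_\alpha$ norm at most one. Hence $\mathcal L_\alpha\le C\varepsilon^*$, which proves (8). ∎

The two terms of (8) have distinct meanings.

*First term:* This is the loss of an informed server with $M$ updates.

*Second term:* This is loss that the informed server can remove, but that about $N/S$ updates per task cannot detect. It grows with $M$, because a better funded competitor can fit larger models.

**Corollary 4 (Competitive Guarantees).** *Under Assumptions 1–2, the following hold.*

*(a) For a given $\alpha$, one run of AgreeMMFL satisfies*
$$\mathcal L_\alpha\le C\,\mathrm{OPT}_\alpha(N/\Pi_\alpha)\le C\,\Pi_\alpha\,\mathrm{OPT}_\alpha(N).$$
*The same run satisfies $\mathcal L_\alpha\le C\,\mathrm{OPT}_\alpha(N)$ whenever $N\cdot\mathrm{OPT}_\alpha(N)\ge\ell_\alpha S^2$.*

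*(b) One run, which is not given $\alpha$, satisfies for all $\alpha\in[1,\infty]$ simultaneously*
$$\mathcal L_\alpha\le C\,\mathrm{OPT}_\alpha\big(N/\sqrt{\ell_1S^u}\big)\le C\sqrt{\ell_1S^u}\;\mathrm{OPT}_\alpha(N).$$

*Proof.* For (a), use the goals $(\alpha,N/(2\Pi_\alpha))$ and $(\alpha,N/2)$. For the first goal, the second term of (8) is at most $CS^{2-u}/M\le C\,\mathrm{OPT}_\alpha(M)$. For the second goal it is at most $C\ell_\alpha S^2/N$. Both claims now follow from (3).

For (b), let $q=\lceil\log_2S\rceil$. For $i=0,\dots,q$, use the goal with
$$u_i=1-1/\alpha_i=i/q,\qquad M_i=N/\big(7\sqrt{\ell_1S^{u_i}}\big).$$
Since $S^{1/q}\ge\sqrt2$, we have $\sum_iM_i\le N$. Also $\ell_{\alpha_i}+\ln(q+1)\le C\ell_1$. As in (a), it follows that $\mathcal L_{\alpha_i}\le C\,\mathrm{OPT}_{\alpha_i}(M_i)$.

For any $\alpha$, some $i$ has $|u-u_i|\le1/q$. The two norms on $\mathbb R^S$ then differ by a factor of at most two, as do $S^u$ and $S^{u_i}$. Applying (3) completes the proof. ∎

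## V. Limits of Fairness across Tasks

The lower bounds use *Gaussian instances*. Here $f_s(w)=f_s^*+\frac12\|w-\theta_s\|^2$ with $\|\theta_s\|\le1$, and an update returns $w-z$ for a fresh data point $z\sim\mathcal N(\theta_s,I_p)$. These instances satisfy Assumptions 1–2 for every $\kappa$, and each update reveals the whole data point. In this section, $T_s$ is the total number of updates that a server spends on task $s$.

### A. Servers That Know the Difficulties

We first confirm that $\mathrm{OPT}_\alpha$ is the right benchmark.

**Lemma 5 (Informed Benchmark).** *Fix the profiles $a_1,\dots,a_S$ of an instance, and let $N\ge S$. Over the instances that satisfy Assumptions 1–2 and have profiles pointwise at most these, the minimax value of $\mathcal L_\alpha$ lies between $c\,\mathrm{OPT}_\alpha(N)$ and $C\,\mathrm{OPT}_\alpha(N)$.*

*Proof.* For the upper bound, take an optimal allocation $(n_s^*)$. Run $\mathrm{Train}(\lfloor n_s^*\rfloor)$ on task $s$, or output zero if $n_s^*<1$, and apply Lemma 1.

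For the lower bound, we use the van Trees inequality [21]. If a parameter has prior density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, and the experiment has average Fisher information $F$, then every estimator has mean squared error at least $1/(F+\pi^2/b^2)$.

Give all coordinates independent priors of this form. For task $s$, take $b=1/2$ on the first coordinate. On block $j\ge1$, take $b^2=E_j/2^{j-1}$, where $E_j=\frac12(a_s(2^j)-a_s(2^{j+1}))$. Every resulting $\theta_s$ has norm at most one and profile at most $a_s$.

The score of the adaptive experiment for one coordinate of $\theta_s$ is a stopped sum of $T_s$ standard normal variables, so $F=\mathbb ET_s$. With $n_s=1+\mathbb ET_s$, the average excess loss of task $s$ is therefore at least
$$c\Big(\frac1{n_s}+\sum_{j\ge1}\min\Big\{E_j,\frac{2^j}{n_s}\Big\}\Big)\ge cR_s(n_s).$$
For the last inequality, take $d=2^{j+1}$ in (2), where $j$ is the last index with $E_j>2^j/n_s$, or zero if there is none. Since $\sum_sn_s\le2N$, convexity of the norm and (3) complete the proof. ∎

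### B. Servers That Do Not Know the Difficulties

We now hide a few hard tasks among many easy ones. For $\alpha$ near one, we place hard tasks at many scales in the same instance. Otherwise the server could learn the relevant scale from one task and reuse it on the others.

**Theorem 6 (Hidden Difficulty).** *There is a universal constant $c_0\in(0,1]$ with the following property. Let $S\ge2$, $\alpha\in[1,\infty]$, $\Gamma\ge S^{2-u}$ and $N\ge S\sqrt\Gamma$. There is a distribution over Gaussian instances of dimension at most $4\Gamma$ such that, for every $M>0$ and every server with $N$ updates,*
$$\mathbb E\,\mathrm{OPT}_\alpha(M)\le\frac{26\,\Gamma}M,\qquad\mathbb E\,\mathcal L_\alpha\ge c_0\,\frac{S\sqrt{\ell_\alpha\Gamma}}N.$$

*Proof.* *Step 1: The distribution.* Let $J=\max\{1,\lfloor\min\{\frac14\ln S,1/u\}\rfloor\}$. Then
$$uJ\le1,\qquad2^J-1\le S/2,\qquad J^34^{J-1}\le S,\qquad\ln(1+J)\ge c\,\ell_\alpha.$$
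For $j=1,\dots,J$, let $d_j=4^{j-1}\lceil\Gamma/(J^24^{J-1})\rceil$. Since $\Gamma\ge S$, we have $d_j\ge J$ and $\Gamma\le J^2d_J\le2\Gamma$. Set

$$n=\Big\lceil\frac{16N}S\Big\rceil,\qquad\eta=\frac{\sqrt{\ln(1+J)}}{32},\qquad\Delta_j=\frac{\eta\sqrt{d_j}}n,\qquad\pi_j=\frac{2^{J-j}}S.$$

The condition $N\ge S\sqrt\Gamma$ gives $\Delta_j\le1$ and $n\le17N/S$. Note that $\pi_j\sqrt{d_j}=\sqrt{d_J}/S$ does not depend on $j$.

Tasks are drawn independently. With probability $\pi_j$, a task is *hard at scale $j$*. In that case its coordinates in $(d_j,2d_j]$ are $\pm\sqrt{\Delta_j/d_j}$ with independent uniform signs, and its other coordinates are zero. With the remaining probability, which is at least $1/2$, it has $\theta_s=0$. Let $\mathcal H$ be the set of hard tasks.

*Step 2: The informed server.* Let $j(s)$ be the scale of a hard task, and let $U=\sum_{s\in\mathcal H}\sqrt{d_{j(s)}}$. Give every task $M/(2S)$ updates, and give each hard task a further $M\sqrt{d_{j(s)}}/(2U)$. Using size one for easy tasks and size $2d_{j(s)}$ for hard tasks, we obtain
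$$\mathrm{OPT}_\alpha(M)\le\frac{2S^{2-u}}M+\frac{4U^2}M.$$
We have $\mathbb EU=J\sqrt{d_J}$ and $\operatorname{Var}U\le S\sum_j\pi_jd_j\le2d_J$. Hence $\mathbb EU^2\le3J^2d_J\le6\Gamma$, which proves the first claim.

*Step 3: Hard tasks go unnoticed.* At least $S/2$ tasks satisfy $\mathbb ET_s\le2N/S$. Fix one of them. Let $\mathbb P_0$ denote probability given $\theta_s=0$, and let $\mathbb P_j$ denote probability given that $s$ is hard at scale $j$. Define
$$\mathcal E_s=\{T_s\le n\ \text{ and }\ |\mathcal H\setminus\{s\}|\le2^{J+2}\}.$$
We have $\mathbb E_0T_s\le4N/S$ and $\mathbb E_0|\mathcal H\setminus\{s\}|\le2^J$. Markov's inequality gives $\mathbb P_0(\mathcal E_s)\ge1/2$.

Draw the data points of all tasks in advance. The event $\mathcal E_s$, and the output $w_s$ on that event, depend only on the first $n$ data points of task $s$ and on variables independent of that task.

Let $L_j$ be the likelihood ratio of these $n$ points under $\mathbb P_j$ and $\mathbb P_0$. Different scales use disjoint coordinates, so the $L_j$ are independent under $\mathbb P_0$. Each has mean one, and
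$$\mathbb E_0L_j^2=\cosh(n\Delta_j/d_j)^{d_j}\le e^{\eta^2/2}=(1+J)^{1/2048}\le1+\frac J{2048}.$$
Their average thus has variance at most $1/2048$. By the Cauchy–Schwarz inequality,

$$\frac1J\sum_{j=1}^J\mathbb P_j(\mathcal E_s)\ge\frac12-\frac1{\sqrt{2048}}\ge\frac38. \tag{13}$$

*Step 4: Unnoticed tasks are not learned.* Under $\mathbb P_j$, write $b^2=\Delta_j/d_j$, so that $nb^2=\eta/\sqrt{d_j}\le1/32$. Let $\bar\theta$ be the posterior mean of $\theta_s$ given its first $n$ data points. Each active coordinate of $\bar\theta$ equals $b\tanh(bX)$, where $X\sim\mathcal N(\pm nb,n)$ is the sum of the observations of that coordinate. Therefore
$$\mathbb E_j\|\bar\theta\|^2\le\Delta_j(nb^2+n^2b^4)\le\Delta_j/16.$$
The posterior squared error of any estimate is at least $\Delta_j-\|\bar\theta\|^2$. Hence
$$\mathbb E_j\big[\|w_s-\theta_s\|^2\mathbf 1_{\mathcal E_s}\big]\ge\Delta_j\big(\mathbb P_j(\mathcal E_s)-1/16\big).$$
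We multiply by $\pi_j$ and sum over $j$. Since $\pi_j\Delta_j$ is constant, (13) gives

$$\mathbb E\big[\|w_s-\theta_s\|^2\,\mathbf 1_{\{s\in\mathcal H\}}\mathbf 1_{\mathcal E_s}\big]\ge\frac5{16}\cdot\frac{\eta J\sqrt{d_J}}{nS}. \tag{14}$$

*Step 5: Summing over tasks.* On $\mathcal E_s$ we have $|\mathcal H|\le2^{J+3}$, and so $|\mathcal H|^u\le16$. For any instance with this property, Hölder's inequality shows that $\mathcal L_\alpha$ is at least $1/16$ of the total expected excess loss of its hard tasks. Summing (14) over at least $S/2$ tasks yields
$$\mathbb E\,\mathcal L_\alpha\ge c\,\frac{\eta J\sqrt{d_J}}n\ge c_0\,\frac{S\sqrt{\ell_\alpha\Gamma}}N.\qquad∎$$

Combining the upper and lower bounds gives our main result.

**Corollary 7 (Price of Unknown Difficulty).** *Let $S\ge2$ and $\alpha\in[1,\infty]$. Consider all instances satisfying Assumptions 1–2, in all dimensions.*

*(a) If $N\ge S^2$, then for every server and every $M>0$, some instance has*
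$$\mathcal L_\alpha\ge c\,\frac MN\,\Pi_\alpha\,\mathrm{OPT}_\alpha(M).$$
*In particular, the optimal competitive ratio is $\Theta(\Pi_\alpha)$.*

*(b) Let $A\ge1$, $N\ge\ell_\alpha S^2$ and $52AN/(c_0\Pi_\alpha)\le M\le N$. For every server, some instance has*
$$\mathcal L_\alpha\ge A\cdot\mathrm{OPT}_\alpha(M)+\frac cA\cdot\frac{\ell_\alpha S^2M}{N^2}.$$

*Proof.* For (a), apply Theorem 6 with $\Gamma=S^{2-u}$ and compare the two expectations. The matching upper bound is Corollary 4(a).

For (b), take $\Gamma=\ell_\alpha\big(c_0SM/(52AN)\big)^2$. The hypotheses give $\Gamma\ge S^{2-u}$ and $N\ge S\sqrt\Gamma$. Theorem 6 then gives
$$\mathbb E\big[\mathcal L_\alpha-A\cdot\mathrm{OPT}_\alpha(M)\big]\ge\frac{c_0^2\,\ell_\alpha S^2M}{104AN^2}.\qquad∎$$

Part (a) says that the price must be paid either in loss or in extra updates, and that the product of the two factors is $\Omega(\Pi_\alpha)$. Part (b) says that, for a single goal, the second term of (8) has the right order. For $M=O(N/\Pi_\alpha)$, that term is already dominated by the first.

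### C. Servers That See Only Loss Curves

Finally, we show why AgreeMMFL looks at gradients. A *curve-based server* assigns updates one at a time. After giving $n$ updates to task $s$, it observes $f_s^*+R_s(n)$ and nothing else. Its loss is $\|(\mathbb ER_s(T_s))_s\|_\alpha$. This idealizes rules based on current losses, such as that of [1], and rules that extrapolate past losses. Such a server is given the best model size for free, and its observations have no noise.

**Theorem 8 (Loss Curves).** *For $S\ge2$, $N\ge S^3$ and every $\alpha\in[1,\infty]$, every curve-based server has competitive ratio at least $3S/64$. Equal shares have ratio $O(S)$.*

*Proof.* First let every task have $\theta_s=0$ and $f_s^*=1$, so that all observed curves equal $1+1/n$. Some task $s$ receives at most $2N/S$ updates with probability at least $1/2$.

Let $d=S^2$ and $\Delta=(d-1)S/(2N)\le1$. Modify this task by setting coordinate $d$ of $\theta_s$ to $\sqrt\Delta$ and $f_s^*=1-\Delta$. Then $R_s(n)=\min\{\Delta+1/n,\ d/n\}$, so its observed curve is unchanged for $n\le2N/S$. Its expected loss is therefore at least $\Delta/2\ge3S^3/(16N)$.

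An informed server can give this task half of the updates and divide the rest equally. This shows that $\mathrm{OPT}_\alpha(N)\le4S^2/N$, and the ratio is at least $3S/64$.

For equal shares, $R_s(\lfloor N/S\rfloor)\le2S\,R_s(n)$ for every $n\le N$. ∎

## VI. Conclusion and Future Directions

For smooth, strongly convex tasks with nested models and sub-Gaussian gradient noise, we have determined the price of not knowing task difficulty for every fairness parameter. The price is almost constant for the average loss and rises to $\sqrt S$ for max-min fairness. Gradient agreement attains these ratios, while idealized loss curves give no worst-case improvement over equal shares beyond a constant factor.

Our analysis is theoretical, and we have not optimized its constants or their dependence on $\kappa$. It assumes a known ordering of the parameters and one gradient per client update. Natural next steps are unordered or ill-conditioned models, several local steps per update, and clients who are willing to train only some of the tasks.

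## References

[1] M. Siew, H. Zhang, J.-I. Park, Y. Liu, Y. Ruan, L. Su, S. Ioannidis, E. Yeh, and C. Joe-Wong, "Fair concurrent training of multiple models in federated learning," arXiv:2404.13841, 2024.

[2] N. Bhuyan, S. Moharir, and G. Joshi, "Multi-model federated learning with provable guarantees," arXiv:2207.04330, 2022.

[3] B. Askin, P. Sharma, C. Joe-Wong, and G. Joshi, "FedAST: Federated asynchronous simultaneous training," in *UAI*, 2024.

[4] K. Gatsis, "Adaptive scheduling for machine learning tasks over networks," arXiv:2101.10007, 2021.

[5] J. Abernethy, P. Awasthi, M. Kleindessner, J. Morgenstern, C. Russell, and J. Zhang, "Active sampling for min-max fairness," in *ICML*, 2022.

[6] A. Agarwal and T. Zhang, "Minimax regret optimization for robust machine learning under distribution shift," in *COLT*, 2022.

[7] A. Antos, V. Grover, and C. Szepesvári, "Active learning in heteroscedastic noise," *Theoretical Computer Science*, 2010.

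[8] A. Aznag, R. Cummings, and A. N. Elmachtoub, "An active learning framework for multi-group mean estimation," in *NeurIPS*, 2023.

[9] A. Locatelli, A. Carpentier, and M. Valko, "Active multiple matrix completion with adaptive confidence sets," in *AISTATS*, 2019.

[10] J. Robins and A. van der Vaart, "Adaptive nonparametric confidence sets," *Annals of Statistics*, 2006.

[11] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] V. G. Spokoiny, "Adaptive hypothesis testing using wavelets," *Annals of Statistics*, 1996.

[13] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," in *NeurIPS*, 2018.

[14] T. T. Cai, "Adaptive wavelet estimation: A block thresholding and oracle inequality approach," *Annals of Statistics*, 1999.

[15] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM Journal on Scientific Computing*, 2012.

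[16] M. L. Malloy and R. D. Nowak, "Sequential testing for sparse recovery," *IEEE Transactions on Information Theory*, 2014.

[17] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *Journal of the ACM*, 2000.

[18] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electronic Communications in Probability*, 2012.

[19] S. Hanneke and S. Kpotufe, "A no-free-lunch theorem for multitask learning," arXiv:2006.15785, 2020.

[20] S. Hanneke and M. Xu, "When more data doesn't help: Limits of adaptation in multitask learning," arXiv:2601.20774, 2026.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
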